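# Signal Requirements of Initialization-Free Consensus Over Noisy Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many real signals neighboring agents must exchange in order to agree on a function of their attributes from every initial state. The protocols considered are time-invariant continuous-time systems, possibly discontinuous, with compact convex state sets. Signals lie in $[0,1]$ and are received with an arbitrary error of at most $\varepsilon\le 1/10$. Three results are proved. First, the number of signals crossing a cut is at least $\ln\rho/\ln(1+1/\varepsilon)$, where $\rho$ is the rank of the function across the cut, whatever the memory, gains and convergence time. Second, on a known graph with unrestricted gains, global finite-time convergence costs at most two more signals per link and direction than correctness of the equilibria alone. Third, suppose that $N$ agents on a path or ring hold attributes from a set of size $m$, and that the mode has frequency at least $N/K$, with $36\le K\le\min\{N,m\}$. Then the least number of signals for mode consensus is $\Theta(\lceil K\ln(2Nm/K^2)/\ln(1/\varepsilon)\rceil)$. In contrast, if a null set of initial states is excluded, six state variables per agent suffice for the mode, given a leader, a bound on $N$ and inverse-polynomial $\varepsilon$.

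**Index Terms.** Consensus, Mode computing, Plug-and-play, Brouwer degree, Communication complexity

## I. Introduction

In the $f$-consensus problem, every agent of a network holds an attribute, and all agents are to learn a function $f$ of the attributes. When agents may join, leave or fail without notice, the protocol should not rely on a coordinated initial state. For the average or the network size this requirement is cheap, since one or two variables per agent suffice. For the mode, that is, the most frequent attribute, the known continuous-time protocols are much larger.

Huang, Shim, Yu and Anderson [1] give three mode consensus algorithms based on blended dynamics [2]. The first keeps one variable per possible attribute. The second keeps $2K+1$ variables when the mode is known to have frequency at least $N/K$, and the third learns $K$. Ref. [3] treats open networks by estimating every frequency. These works leave open whether a different design could do with far fewer variables. Known lower bounds for distributed function computation, such as [4], [5], concern time. They do not exclude a small protocol that sends its data slowly over a few channels.

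Digital protocols can reuse channels in this way even when they are self-stabilizing. In [6], strong lower bounds on message length are proved for explicit functions if the messages must become constant. If only the outputs must converge, superlogarithmic bounds are tied there to open problems in complexity theory. Ref. [7] shows that permanent activity can save an exponential amount of memory. In economics, the size of the equilibrium message space is a classical measure of communication [8], [9], and requiring local stability of a smooth adjustment process can increase it [10].

In this paper we show that a continuous-time protocol which is correct from every state of a convex set gains nothing by reusing its channels. The Brouwer degree of its vector field splits across every cut of the network. This yields the rank bound that Mehlhorn and Schmidt [11] proved for the *total* number of bits in a terminating digital protocol. We then prove a converse: any protocol whose equilibria are correct can be made globally convergent with two more signals. For the mode on paths and rings the rank bound is tight up to a constant factor. In particular, the order $K$ attained in [1] cannot be improved at inverse-polynomial precision when $K\le(Nm)^{1/2-\alpha}$, for any fixed $\alpha>0$. This cost disappears if a null set of initial states may fail.

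Section II describes the model. Section III proves the rank bound, and Section IV gives the converse. Section V treats the mode, and Section VI concludes.

## II. Notation and Preliminaries

### A. Underlying network

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the vertices of a graph $\mathcal G$ with neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. Agent $i$ holds $a_i\in\Omega=\{1,\dots,m\}$, $m\ge2$. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected, and $0<\varepsilon\le1/10$.

This assumption is in force throughout.

### B. Protocols and $f$-consensus

Let $\mathcal P\subset\Omega^N$ be a set of admissible inputs and let $f:\mathcal P\to\mathcal Y$.

**Definition 1 (Protocol).** A *protocol of width $d$* gives each agent $i$ a compact convex set $X_i\subset\mathbb R^{n_i}$ with nonempty interior, and the following maps, all of which may depend on $a_i$:

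1. continuous signal maps $\sigma_{ij}:X_i\to[0,1]^d$ for $j\in\mathcal N_i$;
2. an upper semicontinuous set-valued map $F_i$ on $X_i\times[0,1]^{d|\mathcal N_i|}$ with compact convex values, such that $F_i(x_i,r_i)$ always meets the tangent cone of $X_i$ at $x_i$;
3. an arbitrary output map $o_i:X_i\to\mathcal Y$.

A *solution* is an absolutely continuous curve in $X=\prod_iX_i$ such that, almost everywhere,

$$\dot x_i\in F_i(x_i,r_i),\qquad r_i=(r_{ji})_{j\in\mathcal N_i},\qquad |r_{ji}-\sigma_{ji}(x_j)|\le\varepsilon, \tag{1}$$

for some measurable $r_{ji}(t)\in[0,1]^d$. An *equilibrium* is a point $x\in X$ at which (1) holds with $\dot x=0$ for some $r$.

Set-valued dynamics are allowed in order to cover sign couplings in the sense of Filippov. The dimensions $n_i$ are unrestricted. If neighbors read each other's states, scaled to $[0,1]$, then the width is the number of state variables per agent.

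**Definition 2.** A protocol is *initialization-free* for $f$ if there is $T$ such that $o_i(x_i(t))=f(a)$ for all $a\in\mathcal P$, all solutions, all $i$ and all $t\ge T$. It is *equilibrium-correct* if $o_i(x_i)=f(a)$ for all $a\in\mathcal P$, all equilibria and all $i$.

The least widths of such protocols, for given $\mathcal G$ and $\varepsilon$, are denoted by $W(f)$ and $W_{\rm eq}(f)$. Equilibria are constant solutions, so $W_{\rm eq}(f)\le W(f)$. For the same reason, lower bounds on $W_{\rm eq}$ also apply when $T$ may depend on the solution.

### C. The problem of interest: Mode consensus

Let $p_b$ be the fraction of agents holding $b$, and let $p^*=\max_bp_b$. For a positive integer $K\le\min\{N,m\}$, let $f_K$ be the mode, restricted to inputs with $p^*\ge1/K$. Ties are resolved by any fixed rule that selects an element of the set of modes. If $K=\min\{N,m\}$, every input is admissible.

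### D. Relation to plug-and-play

The plug-and-play algorithms of [1] let each variable start anywhere in a prescribed interval. Definition 2 expresses this requirement on one fixed graph, which the designer may know. Lower bounds for it therefore apply also to protocols that must handle changing graphs.

There are two differences from [1]. We require a tolerance $\varepsilon$, because one exact real number could carry the entire input. We also keep the state in $X$, whereas in [1] it only has to return there; see Remark 1.

## III. A Rank Bound for $f$-Consensus

The first lemma removes all irregularity from a protocol. Write $n=\sum_in_i$.

**Lemma 1.** Suppose that $f$ has an equilibrium-correct protocol of width $d$. Then there are $\delta\in(0,1/2)$, smooth maps

$$\Phi_i:\mathbb R^{n_i}\times\mathbb R^{d|\mathcal N_i|}\to[-\tfrac12,\tfrac12]^{n_i},\qquad \sigma_{ij}:\mathbb R^{n_i}\to[0,1]^d,$$

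and output maps $o_i$, each depending on the input only through $a_i$, with the following property. If $a\in\mathcal P$, $x\in[-1,1]^n$, the entries of $r$ lie in $[0,1]$, and

$$|x_i-\Phi_i(x_i,r_i)|\le\delta,\qquad |r_{ij}-\sigma_{ij}(x_i)|\le\varepsilon+\delta \tag{2}$$

for all $i$ and $j\in\mathcal N_i$, then every output equals $f(a)$.

The proof is in Appendix A.

**Theorem 1.** Split $\mathcal V$ into nonempty sets $A$ and $B$ joined by $c$ edges. Let $U\subset\Omega^A$ and $V\subset\Omega^B$ satisfy $U\times V\subset\mathcal P$. For $y\in\mathcal Y$, let $M$ be the $U\times V$ matrix whose entry is $1$ if $f(u,v)=y$ and $0$ otherwise. Then

$$W(f)\ \ge\ W_{\rm eq}(f)\ \ge\ \frac{\ln\operatorname{rank}M}{2c\ln(1+1/\varepsilon)}.$$

*Proof.* Apply Lemma 1 to a protocol of width $d$. Put $G_i=x_i-\Phi_i$ and $O=(-1,1)^n$. Besides smoothness, we use only two facts.

(i) Every $x\in\bar O$ that satisfies (2) lies in $O$ and has correct outputs.

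(ii) The map $x\mapsto G(x,\sigma(x))$ has degree $1$ on $O$.

*Step 1: A staircase in the noise band.* Let $L=\lceil1/(2\varepsilon)\rceil$. Consider the plane staircase with $L$ horizontal segments at heights $(k-\frac12)/L$, $1\le k\le L$, joined by vertical segments at abscissae $k/L$, $1\le k<L$. Let it begin at abscissa $-1$ and end at abscissa $2$.

Parametrize it as $(s(\theta),q(\theta))$, $\theta\in[0,2L-1]$, so that each unit interval traverses one segment affinely. On each such interval exactly one of $s$ and $q$ is constant. Moreover, if $\sigma\in[0,1]$ and $|s(\theta)-\sigma|\le\delta$, then $|q(\theta)-\sigma|\le\varepsilon+\delta$.

There are $D=2cd$ scalar signals $e$ that cross the cut, half in each direction. Give each a parameter $\theta_e$ and define

$$H(x,\theta)=\Big(G(x,r),\ \big(s(\theta_e)-\sigma_e(x)\big)_e\Big).$$

Here $r_e=q(\theta_e)$ for crossing signals, and all other signals are received exactly.

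If $|H|\le\delta$, then (2) holds and $(x,\theta)$ is not on the boundary of $O'=O\times(0,2L-1)^D$. Deform $q(\theta_e)$ linearly into $\sigma_e(x)$, and afterwards deform $s(\theta_e)-\sigma_e(x)$ linearly into $\theta_e-1$. No zero reaches the boundary, by (i) and the end values of $s$. Hence (ii) gives

$$\deg(H,O',w)=1\quad\text{whenever }|w|\le\delta. \tag{3}$$

*Step 2: Separation of variables.* Let $H_A$ consist of the $G_i$ with $i\in A$ and the components $s(\theta_e)-\sigma_e(x)$ with $e$ sent from $A$. It has $n_A+D/2$ components, where $n_A=\sum_{i\in A}n_i$, and it depends only on $u$, $x_A$ and $\theta$. Define $H_B$ likewise. Each $\theta_e$ enters one of $H_A,H_B$ only through $s$, and the other only through $q$.

Partition the $\theta$-space into *cells*, that is, products of integer points and open unit intervals. The free coordinates of a cell $C$ then split into disjoint sets $I$ and $J$, independent of the input, such that on $C$

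$$H=\big(H_A^C(x_A,\theta_I),\ H_B^C(x_B,\theta_J)\big).$$

By continuing $s$ and $q$ affinely, we regard $H_A^C$ and $H_B^C$ as smooth maps on whole Euclidean spaces.

*Step 3: Counting with signs.* By Sard's theorem, for each $u$ there is a common regular value $w_A(u)$ of the finitely many maps $H_A^C$, with $|w_A(u)|\le\delta$. Choose $w_B(v)$ similarly.

Suppose that $H=(w_A(u),w_B(v))$ has a solution with $\theta\in C$. Both derivatives are onto, so $|I|\ge D/2$ and $|J|\ge D/2$. Thus $C$ is full-dimensional and $|I|=|J|=D/2$.

For such a cell, let $\alpha_C(u)$ be the sum of the Jacobian signs of $H_A^C$ over the solutions of $H_A^C=w_A(u)$ that lie in the projection of $O\times C$. These solutions are finite in number, since they form a bounded part of a closed discrete set. Define $\beta_C(v)$ in the same way.

The solutions of the full system in $O\times C$ are exactly the pairs of these solutions. The Jacobian at each of them is block diagonal after permutations that depend only on $C$. So (3) reads

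$$\sum_C\kappa_C\,\alpha_C(u)\,\beta_C(v)=1, \tag{4}$$

with signs $\kappa_C=\pm1$ that do not depend on $(u,v)$.

*Step 4: Outputs.* Fix an agent in $A$. Whenever $\alpha_C(u)\ne0$, select one of the solutions counted, and let $y_C(u)$ be this agent's output there. If also $\beta_C(v)\neq0$, the selected solution extends to a solution of the full system, and (i) gives $y_C(u)=f(u,v)$. Therefore, by (4),

$$M(u,v)=\sum_C\Big(\kappa_C\,\mathbf 1[y_C(u)=y]\,\alpha_C(u)\Big)\beta_C(v).$$

Each summand has rank at most one, and there are at most $(2L-1)^D\le(1+1/\varepsilon)^{2cd}$ of them. ∎

**Remark 1.** For bounded Lipschitz dynamics on $\mathbb R^n$ with Lipschitz signals, the tangency condition can be replaced by the following: every solution from $X$ lies in the interior of $X$, with correct outputs, for all $t\ge T$.

To see this, take $G=-F$ and $O=\operatorname{int}X$. No equilibrium lies on $\partial X$, so (i) follows by compactness, with the outputs redefined as in Appendix A. No point of $\partial X$ is periodic for the noise-free flow $\phi_t$. Hence $(x-\phi_t(x))/t$, $0\le t\le T$, deforms $G$ into a map of degree one without boundary zeros, which gives (ii). Both facts survive smoothing.

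**Remark 2.** Identities of the form (4) are known in complexity theory as algebraic tilings [12], and [13] relates them to parity arguments in discrete communication problems. What is shown here is that every equilibrium-correct protocol produces one, of a size set only by its signals.

## IV. From Correct Equilibria to Global Convergence

Theorem 1 uses nothing but equilibria. An equilibrium-correct protocol may be unstable, periodic or chaotic, so one might expect further obstructions to convergence. In terms of width, they amount to at most two signals.

**Theorem 2.** For every $f$ and every fixed graph $\mathcal G$,

$$W_{\rm eq}(f)\le W(f)\le W_{\rm eq}(f)+2 .$$

The upper bound is achieved by a Lipschitz differential equation.

The proof is in Appendix B. Its idea is as follows. If the given protocol is nearly at rest, its outputs are correct. If it is not, some coordinate is moving and can serve as a clock. With a clock, the entire input can be sent over two signals. If a clock is supplied from the start, the given protocol is not needed.

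**Corollary 1.** For every $f$ and every fixed graph $\mathcal G$, there is a Lipschitz protocol of width $2$ whose outputs are eventually correct from every initial state outside a subspace of codimension two.

**Remark 3.** Both constructions use a known spanning tree, agent identities, exact internal states and gains on which we place no bound. Their purpose is to locate the obstruction. A version of Corollary 1 for the mode, with polynomial gains, is given in Section V-B.

## V. Mode Consensus

### A. The least width on a known graph

**Theorem 3.** Let $K\le\min\{N,m\}$. On every graph satisfying Assumption 1,

$$W(f_K)\le2\left\lceil\frac{K\ln(15Nm/K^2)}{\ln(1/(3\varepsilon))}\right\rceil. \tag{5}$$

If $K\ge36$, and $\mathcal V$ splits into two sets of at least $N/3$ agents each, joined by $c$ edges, then

$$W(f_K)\ge W_{\rm eq}(f_K)\ge\frac{\lfloor K/36\rfloor\ln(14Nm/K^2)}{2c\ln(1+1/\varepsilon)}. \tag{6}$$

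Thus, on paths and rings with $K\ge36$, one has $W(f_K)=\Theta(\lceil K\ln(2Nm/K^2)/\ln(1/\varepsilon)\rceil)$ with absolute constants.

*Proof of (6).* Put

$$k=\lfloor K/36\rfloor,\qquad h=\lceil N/(36k)\rceil,\qquad q=\lfloor m/k\rfloor-21.$$

Then $N/K\le h\le N/(18k)$. Also $q\ge m/k-22\ge14m/K$, because $m/k\ge36m/K\ge36$.

Reserve one reference attribute, $18k$ padding attributes, and $k$ blocks. Each block consists of $q$ ordinary attributes and two fillers. This uses at most $k(q+21)\le m$ attributes.

In each block, side $A$ chooses an ordinary attribute $b$ and a number $s\in\{1,\dots,h\}$. It gives $b$ to $2s$ agents and the first filler to $2(h-s)$ agents. Side $B$ does the same with its own choice $(b',s')$ and the second filler. A further $2h+1$ agents of $A$ hold the reference attribute. So far each side has used at most $6hk\le N/3$ agents.

The remaining agents receive fixed padding attributes, each used at most $2h$ times in the network. This is possible since $36kh\ge N$. Every such input is admissible, because $2h+1\ge N/K$.

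If some block has $b=b'$ and $s+s'>h$, the reference attribute is not a mode. Otherwise it is the unique mode. Its matrix in Theorem 1 is therefore

$$M=(\mathbf 1\mathbf 1^{\top}-I_q\otimes Z)^{\otimes k},\qquad Z_{ss'}=\mathbf 1[s+s'>h].$$

The matrix $Z$ is anti-triangular and invertible, and its last column is $\mathbf 1$. Hence $\mathbf 1^\top(I_q\otimes Z)^{-1}\mathbf 1=q$, and

$$\det(I_q\otimes Z-\mathbf 1\mathbf 1^\top)=(1-q)\det(I_q\otimes Z)\neq0 .$$

It follows that $\operatorname{rank}M=(qh)^k\ge(14Nm/K^2)^k$, and Theorem 1 gives (6).

*Proof of (5).* We use the summary of Misra and Gries [14], merged along a tree as in [15]. Make four passes over a rooted spanning tree.

1. Each agent adds the unit vector of its attribute to the count vectors of its children. While more than $K$ entries are positive, it subtracts one from $K+1$ of them. It sends the result to its parent.
2. The root's vector is sent down the tree.
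3. The exact counts of the attributes in its support are summed up the tree.
4. The selected mode is sent down, as a unit vector.

At most $N/(K+1)<N/K$ subtraction steps occur in total, so every mode survives the first pass. Each message is a nonnegative integer vector with at most $K$ nonzero entries and sum at most $N$. The number of such vectors is at most

$$\binom mK\binom{N+K}{K}\le(15Nm/K^2)^K.$$

Encode them by points of a grid of spacing $3\varepsilon$ in $[0,1]^{d'}$, where $d'$ is the ceiling in (5). Each link carries two messages in each direction.

Give each message, and each agent's copy of the answer, its own state with dynamics $\dot x=\Psi-x$. Here $\Psi$ is a Lipschitz function of the preceding messages, with values in $[0,1]^{d'}$. It equals the prescribed codeword whenever its arguments are within $5\varepsilon/4$ of codewords. Such a function exists because these neighborhoods are separated.

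The dependencies are acyclic. Once the predecessors of a state stay within $\varepsilon/4$ of their correct codewords, the state does so too after a further time $\ln(4/\varepsilon)$. Rounding then gives the mode at every agent within a bounded time. ∎

**Remark 4.** Fix $\alpha>0$ and $C>0$. If $36\le K\le(Nm)^{1/2-\alpha}$ and $\varepsilon\ge(Nm)^{-C}$, then (6) is at least a constant multiple of $K$ on a ring. If $36\le m\le N^{1-\alpha}$ and all inputs are admissible, it is at least a constant multiple of $m$. These are the orders of the second and first algorithms of [1].

### B. Algorithms for an unknown graph

The next two algorithms use only a bound $\bar N\ge N$ and diffusive coupling. For a transmitted variable $z$, write

$$\mathcal C_iz=\gamma\sum_{j\in\mathcal N_i}(\hat z_{ji}-z_i),$$

where $\hat z_{ji}$ is the received value of $z_j$. Let $R_b(z)=\min\{1,\max\{0,mz-b+1\}\}$. Let $\varphi$ equal $1$ on $[\frac18,\frac78]$, vanish outside $(\frac1{16},\frac{15}{16})$, and be linear in between. Put $\varphi_b=\varphi\circ R_b$. These functions have disjoint supports and Lipschitz constant $16m$.

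Algorithm 1 takes from [1] the idea of using order statistics as candidates for the mode. It needs no leader and tolerates noise.

> **Algorithm 1** (run at every agent $i$)
>
> 1) For $\ell=1,\dots,2K$, with $\tau_\ell=(2\ell-1)/(4K)$ and states in $[0,1]$, run
> $$\dot z_i^\ell=\tau_\ell-R_{a_i}(z_i^\ell)-\frac{z_i^\ell}{8K}+\mathcal C_iz^\ell,\qquad \dot y_i^\ell=\varphi_{a_i}(z_i^\ell)-y_i^\ell+\mathcal C_iy^\ell .$$
>
> 2) Apply the tie rule to the set $\{\lceil mz_i^\ell\rceil:\ y_i^\ell>\max_{\ell'}y_i^{\ell'}-1/(2\bar N)\}$.

In Algorithm 2, agent 1 runs an oscillator that scans the attributes. Let $\Delta=1/(4\bar Nm)$, and let $J$ be the plane rotation through a right angle.

> **Algorithm 2** (run at every agent $i$)
>
> 1) Agent 1 runs $\dot\xi=(1-\|\xi\|^2)\xi+\nu J\xi$ in the closed unit disc and sets $\zeta=(1+\xi_1)/2$.
>
> 2) With $z_i,y_i,c_i\in[0,1]$, $M_i\in[0,2]$ and $S_i=y_i+(1-z_i)/(2\bar N)$, run
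> $$\begin{aligned}\dot z_i&=\mathbf 1[i=1](\zeta-z_i)+\mathcal C_iz, & \dot y_i&=\varphi_{a_i}(z_i)-y_i+\mathcal C_iy,\\ \dot M_i&=\max\{S_i-M_i,0\}-\nu^2M_i,\quad & \dot c_i&=\max\{S_i-M_i+\tfrac\Delta2,0\}\,(z_i-c_i).\end{aligned}$$
>
> 3) Return $\lceil mc_i\rceil$.

**Theorem 4.** There is an absolute constant $C$ such that each algorithm has gains with $\gamma,\nu^{-1}\le(\bar Nm)^C$ for which the following holds, for all $\varepsilon\le(\bar Nm)^{-C}$ and all connected graphs with $N\le\bar N$.

(a) If $p^*\ge1/K$, Algorithm 1 returns the mode from every initial state after a time $O(K\ln(\bar Nm))$.

(b) For every input, Algorithm 2 eventually returns the smallest mode from every initial state with $\xi(0)\ne0$.

The proof is in Appendix C.

**Remark 5.** The state sets remain invariant when the graph or the attributes change. Both algorithms therefore recover after such changes without a reset, provided the graph is connected and, for Algorithm 2, agent 1 stays.

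**Remark 6.** Take a ring with $N=\bar N=m^2$, $\varepsilon=(Nm)^{-C}$ and all inputs admissible. Algorithm 2 has at most six state variables per agent and can fail only if $\xi(0)=0$. By (6), every protocol with no exceptional initial state must transmit at least a constant multiple of $m$ variables.

## VI. Conclusion

For time-invariant protocols with convex state sets and noisy links, the width needed for initialization-free consensus on a fixed graph is determined, up to two signals, by the equilibria. It is bounded below by the rank of the function across each cut. For the mode on paths and rings this gives the exact order of the width, and the cost comes entirely from insisting on every initial state.

The constants in Theorem 3 have not been optimized. It remains open whether Theorem 2 holds with moderate gains or on unknown graphs, and how far the rank bound can be from $W_{\rm eq}(f)$ for general $f$.

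## Appendix

Auxiliary symbols are local to each part.

### A. Proof of Lemma 1

Rescale so that $X_i\subset[-\frac12,\frac12]^{n_i}$. The set $E(a)$ of equilibria is compact, because each $F_i$ has a closed graph.

Fix $i$ and its attribute. For each $y$, collect the components $x_i$ of all equilibria of all admissible inputs that have this $a_i$ and satisfy $f(a)=y$. These finitely many compact sets are disjoint, by equilibrium-correctness. Redefine $o_i$ on $\mathbb R^{n_i}$ as the label of a nearest one. All outputs are then correct on an open neighborhood $U(a)$ of $E(a)$.

We next use a standard approximate selection argument. Fix $\eta>0$. At each $(x_i,r_i)$, choose $v\in F_i(x_i,r_i)$ in the tangent cone. Then choose $v'$ with $|v'-v|\le\eta$ and $h>0$ with $x_i+hv'\in\operatorname{int}X_i$. This inclusion persists on a neighborhood of $(x_i,r_i)$ of radius at most $\eta$.

Take a finite subcover, a subordinate partition of unity $\lambda_k$, and the smallest of the steps $h$. By convexity, $\Phi_i=x_i+h\sum_k\lambda_kv_k'$ takes values in $X_i$. Extend $\Phi_i$ and $\sigma_{ij}$ to the whole space by nearest-point projection.

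If $x_i=\Phi_i(x_i,r_i)$, then $x_i\in X_i$, and $0$ is within $\eta$ of the convex hull of the values of $F_i$ on the $\eta$-ball about $(x_i,r_i)$. By upper semicontinuity and convexity, every limit of such points as $\eta\to0$ satisfies $0\in F_i$.

Hence, for small $\eta$ and every $a\in\mathcal P$, each $x$ satisfying (2) with $\delta=0$ lies in $U(a)$. Fix such an $\eta$. By compactness, the same holds with $2\delta$ in place of $\delta$, for some $\delta\in(0,\frac12)$. Finally, mollify $\Phi_i$ and $\sigma_{ij}$ with uniform error at most $\delta$. This keeps their values in the stated cubes. ∎

### B. Proofs of Theorem 2 and Corollary 1

We first spread a maximum through a spanning tree, using one signal per direction. Let $Q:[0,1]\to[0,1]$ be nondecreasing and Lipschitz, and equal to $k/4$ within distance $0.12$ of $k/4$, for $k=0,\dots,4$.

Given local inputs $p_i(t)\in[0,1]$, agent $i$ keeps a state $b_i\in[0,1]$ and transmits a state $s_{ij}\in[0,1]$ to each tree neighbor $j$. The dynamics are

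$$\dot s_{ij}=\kappa\big[Q(\max\{p_i,\hat s_{ki}:k\ne j\})-s_{ij}\big],\qquad \dot b_i=\kappa\big[Q(\max\{p_i,\hat s_{ki}:\text{all }k\})-b_i\big],$$

where $k$ ranges over tree neighbors and hats denote received values. Call this system a *bus*. Let $p=\max_ip_i$, and let $p^-$ and $p^+$ be its roundings down and up to multiples of $1/4$.

**Lemma 2.** Let $\Lambda>0$ and $0<\eta\le0.01$. For large $\kappa$, whenever the inputs are $\Lambda$-Lipschitz in time,

$$p^-(t)-\eta\le b_i(t)\le p^+(t)+\eta\qquad\text{for all }i\text{ and }t\ge1 .$$

*Proof.* Choose $h$ with $Nh\le1$ and $\Lambda Nh\le0.01$, and then $\kappa$ with $e^{-\kappa h}\le\eta$. Fix $t$ and abbreviate $p^\pm(t)$ to $p^\pm$. On $[t-Nh,t]$ all inputs are at most $p^++0.01$.

The dependencies among the bus states are acyclic, with chains of at most $N$ states. While the predecessors of a state are at most $p^++\eta$, the argument of its $Q$ is at most $p^++0.11$, so $Q\le p^+$. After a further time $h$ the state is at most $p^++\eta$. Induction gives the upper bound.

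The lower bound follows in the same way along the path to $i$ from an agent attaining $p(t)$. ∎

*Proof of Theorem 2.* Take the maps of Lemma 1 with $d=W_{\rm eq}(f)$. The protocol is a cascade, and each parameter depends only on those chosen before it. All estimates are uniform in the input, the initial state and the noise.

*Step 1: The given protocol.* Agent $i$ has a state $z_i\in[-1,1]^{n_i}$ and transmits $\sigma_{ij}(z_i)$. It filters the received signals with a state $\xi_i$, whose entries lie in $[0,1]$:

$$\dot\xi_i=\lambda(r_i-\xi_i),\qquad \dot z_i=\operatorname{sat}(4v_i/\delta),\qquad v_i=\Phi_i(z_i,\xi_i)-z_i .$$

Here $\operatorname{sat}$ clips each entry to $[-1,1]$. The transmitted signals are Lipschitz in time, with a constant independent of $\lambda$. So, for large $\lambda$, we have $|\xi_{ji}-\sigma_{ji}(z_j)|\le\varepsilon+\delta$ for $t\ge1$. By Lemma 1,

$$t\ge1\ \text{ and }\ |v(t)|\le\delta\quad\Longrightarrow\quad o_i(z_i(t))=f(a)\ \text{ for all }i. \tag{7}$$

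The vector $v$ is Lipschitz in time. Choose $\tau\le1/4$ such that its entries vary by at most $\delta/4$ on any *window*, by which we mean a time interval of length $\tau$.

*Step 2: Pulses from motion.* Let $\theta=1/(10n)$. Choose Lipschitz functions $\chi,\pi:\mathbb R\to[0,1]$ as follows. We require $\chi(v)=0$ for $|v|\le\delta/2$ and $\chi(v)=1$ for $|v|\ge3\delta/4$. The function $\pi$ has period $\tau$. In each period it is nonzero on a set of length $\theta\tau$ and equals $1$ on a set of length $\theta\tau/2$.

Let $p_i$ be the maximum of $\chi(v^k)\pi(z^k)$ over the scalar coordinates $k$ of agent $i$, and let $p=\max_ip_i$.

If $\chi(v^k)\ne0$ somewhere in a window, then $|v^k|\ge\delta/4$ throughout it. So $z^k$ moves at constant velocity $\pm1$ through exactly one period. If $|v^k(t)|>\delta$, then moreover $\chi(v^k)=1$ on $[t-\tau,t]$. Consequently:

(A) In every window, $p\ne0$ for a total time of at most $\tau/10$.

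(B) If $t\ge1$ and $|v(t)|>\delta$, then $p=1$ for a total time of at least $\theta\tau/2$ in $[t-\tau,t]$.

*Step 3: Clocks from pulses.* Feed the $p_i$ into a bus of accuracy $0.01$, with outputs $b_i$. Add states $u_i\in[0,1]$ with

$$\dot u_i=\min\{1,\,4(b_i-u_i)\}.$$

For $t\ge1$ we have $b_i\le0.01+\mathbf 1[p\ne0]$. By (A), for $t\ge2$,

$$u_i(t)\le e^{-4}+0.01+\frac{4\tau/10}{1-e^{-4\tau}}<\frac14 .$$

If some $b_j\ge0.8$, then $p>3/4$ by Lemma 2, and so every $b_i\ge0.74$. Therefore

$$t\ge2\ \text{ and }\ b_j(t)\ge0.8\text{ for some }j\quad\Longrightarrow\quad \dot u_i(t)=1\ \text{ for all }i. \tag{8}$$

Put $\Gamma=4/(\theta\tau)$. Let $g_j\in[0,\Gamma]$ be a Lipschitz function of $b_j$ that vanishes for $b_j\le0.9$ and equals $\Gamma$ for $b_j\ge0.99$.

*Step 4: The input as a duty cycle.* Assign distinct primes $P_{i,b}$ to the pairs $(i,b)\in\mathcal V\times\Omega$. The number $c(a)=\prod_i1/P_{i,a_i}$ determines $a$. Choose $\eta\le0.01$ such that distinct values of $c$ differ by more than $4(N+4)\eta$.

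Let $\psi_{i,b}:\mathbb R/\mathbb Z\to[0,1]$ be Lipschitz, vanish on an arc of length $1/P_{i,b}$, and equal $1$ outside an arc that is longer by $\eta$. Fix rationally independent numbers $\omega_1,\dots,\omega_N$. Feed the inputs $\psi_{i,a_i}(\omega\omega_iu_i)$ into a second bus of accuracy $\eta$, with outputs $b_j'$. The factor $\omega$ is chosen below, and the gain of this bus is chosen last.

By Lemma 2, $1-b_j'\ge1-\eta$ when the phase $(\omega\omega_iu_i)_i$ lies in a certain box of volume $c(a)$ in the torus. Also $1-b'_j\le\eta$ when the phase lies outside a box of volume at most $c(a)+N\eta$.

By the Kronecker–Weyl theorem, a linear flow with rationally independent velocities spends in a box a fraction of time that tends to its volume, uniformly in the starting point. Thus, for any given $h>0$ and all large $\omega$:

(C) On any interval of length $h$ in $[2,\infty)$ on which all $\dot u_i=1$, the mean of $1-b_j'$ is within $(N+2)\eta$ of $c(a)$.

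*Step 5: Reading the duty cycle.* Add states $y_j,w_j\in[0,1]$ with

$$\dot y_j=g_j(1-b'_j-y_j)-y_j,\qquad \dot w_j=g_j(1-w_j)-w_j .$$

The error $e=y_j-c(a)w_j$ satisfies $\dot e=g_j(1-b_j'-c(a))-(g_j+1)e$. Let $T_0=\ln(1/\eta)$ and $t\ge T:=T_0+2$. Then

$$|e(t)|\le\eta+\Big|\int_{t-T_0}^tk(s)\big(1-b_j'(s)-c(a)\big)\,ds\Big|,\qquad k(s)=g_j(s)\,e^{-\int_s^t(g_j+1)} .$$

The kernel $k$ is nonnegative and has integral at most one. Both $k$ and $b_j$ have Lipschitz constants that are independent of $\omega$ and of the second bus. Divide $[t-T_0,t]$ into intervals of a length $h$ on which $k$ varies by at most $\eta/T_0$ and $b_j$ by at most $0.1$. Choose $\omega$ so that (C) holds for this $h$.

On an interval where $k$ is not identically zero, $b_j\ge0.8$ throughout. So (8) and (C) apply there. Replacing $k$ by its minimum on each interval changes the integral by at most $\eta$. Hence

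$$|y_j(t)-c(a)w_j(t)|\le(N+4)\eta\qquad\text{for all }t\ge T. \tag{9}$$

*Step 6: The output.* If $w_j\ge1/2$, agent $j$ finds the $a'\in\mathcal P$ whose $c(a')$ is nearest to $y_j/w_j$, and returns $f(a')$. By (9), $a'=a$ for $t\ge T$.

If $w_j<1/2$, it returns $o_j(z_j)$. By (7), this is correct for $t\ge T$ unless $|v(t)|>\delta$. In that case, (B) and Lemma 2 give $g_j=\Gamma$ for a time of at least $\theta\tau/2$ in $[t-\tau,t]$. Since $\frac d{dt}(1-w_j)\le-g_j(1-w_j)+1$, we obtain

$$1-w_j(t)\le e^{-2}+\tau<\tfrac12,$$

which contradicts $w_j<1/2$.

All right-hand sides are Lipschitz, the stated boxes are invariant, and the two buses add two signals to the width. ∎

*Proof of Corollary 1.* Omit Steps 1 and 2, and put $\tau=1/4$ and $\theta=1/10$. Give agent 1 the oscillator of Algorithm 2, with $\nu=2\pi/\tau$. Let $p_i=0$ for $i\ne1$. Let $p_1\in[0,1]$ be a Lipschitz function of the oscillator state. Outside the disc of radius $1/2$, let it depend only on the angle, be nonzero on a tenth of the circle, and equal $1$ on a twentieth.

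Unless it starts at the origin, the oscillator leaves that disc for good. From then on, (A) and the conclusion of (B) hold in every window. Steps 3–6 show that eventually $w_j\ge1/2$ and $a'=a$ at every agent. ∎

### C. Proof of Theorem 4

**Lemma 3.** Let $x(t)\in[0,1]^N$ satisfy $\dot x_i=g_i(x_i)-\gamma(\mathcal Lx)_i+w_i(t)$, where $|g_i|\le2$ and $|w_i|\le\eta$. Suppose that each $g_i(s)+\mu s$ is nonincreasing for some $\mu>0$, and that $\sum_ig_i(s^*)=0$ for some $s^*\in[0,1]$. Then

$$\|x(t)-s^*\mathbf 1\|^2\le Ne^{-2\mu t}+\frac1\mu\Big(\frac{N^3}{4\gamma}+N\eta\Big).$$

*Proof.* Let $e=x-s^*\mathbf 1$, and let $e_\perp$ be its component orthogonal to $\mathbf 1$. The vector $(g_i(s^*))_i$ is orthogonal to $\mathbf 1$, and $\lambda_2(\mathcal L)\ge4/N^2$ by [16]. Hence

$$\tfrac12\tfrac d{dt}\|e\|^2\le-\mu\|e\|^2+2\sqrt N\|e_\perp\|-\frac{4\gamma}{N^2}\|e_\perp\|^2+N\eta\le-\mu\|e\|^2+\frac{N^3}{4\gamma}+N\eta .$$

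Integration gives the claim. ∎

*Proof of (a).* Put $\rho=1/(1024\bar N^3m)$ and $\gamma=8K\bar N^3/\rho^2$, and let $\varepsilon\le1/(4\gamma^2)$. The noise adds at most $\gamma N\varepsilon$ to each equation.

For each $\ell$, let $z^\ell_*\in[0,1]$ solve $\sum_bp_bR_b(z)+z/(8K)=\tau_\ell$, and put $y_*^\ell=\sum_bp_b\varphi_b(z_*^\ell)$. Lemma 3 with $\mu=1/(8K)$ gives $|z_i^\ell-z_*^\ell|\le\rho$ for $t\ge T_1=4K\ln(2\bar N/\rho^2)$. Apply it again from time $T_1$, with $\mu=1$ and an additional disturbance of at most $16m\rho$. For $t\ge2T_1$,

$$|y_i^\ell-y_*^\ell|^2\le\rho^2+\frac1{64\bar N^2}<\frac1{(4\bar N)^2}.$$

If $\varphi_b(z_*^\ell)>0$, then $\lceil mz_i^\ell\rceil=b$ and $y_*^\ell\le p_b$. Thus $y_*^\ell\le p^*$ always, and $y_*^\ell\le p^*-1/\bar N$ whenever $\lceil mz_i^\ell\rceil$ is not a mode.

Now let $b$ be a mode. The middle half of $[\sum_{b'<b}p_{b'},\sum_{b'\le b}p_{b'}]$ has length at least $1/(2K)$, so it contains some $\tau_\ell$. Since $1/(8K)\le p_b/8$, we get $R_b(z_*^\ell)\in[\frac18,\frac34]$ and $y_*^\ell=p^*$. The set formed in Step 2) is therefore exactly the set of modes. ∎

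*Proof of (b).* Let $b^*$ be the smallest mode, and put

$$S(\zeta)=\sum_bp_b\varphi_b(\zeta)+\frac{1-\zeta}{2\bar N},\qquad S^*=\max_{[0,1]}S .$$

Compare with the value of $S$ at $(b^*-\frac78)/m$. On the support of $\varphi_b$ for another mode $b$, the value is smaller by at least $7/(16\bar Nm)$. Off the supports belonging to modes, it is smaller by at least $1/(2\bar N)$. Hence $S\le S^*-\Delta$ outside $\Sigma=\operatorname{supp}\varphi_{b^*}$.

Since $\xi(0)\ne0$, we have $\|\xi\|\to1$. Eventually $|\dot\zeta|\le\nu$, and $\zeta$ passes through a maximizer of $S$ in every interval of length $2\pi/\nu$.

Put $\eta=\Delta/20$ and $T_2=\ln(4\bar N/\eta)$. For $\gamma\ge\bar N^3$, the least eigenvalue of $\gamma\mathcal L+e_1e_1^\top$ is at least $1/(4N)$, where $e_1$ is the first unit vector [2, Lemma 1]. So eventually

$$\|z-\zeta\mathbf 1\|\le\rho:=5\bar N^{3/2}(\gamma\bar N\varepsilon+\nu).$$

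Apply Lemma 3 to $y$ on $[t-T_2,t]$, with $g_i(s)=\varphi_{a_i}(\zeta(t))-s$. The disturbance is at most $16m(\rho+\nu T_2)+\gamma\bar N\varepsilon$. Take $\gamma=4\bar N^3/\eta^2$, and then take $\nu$ and $\varepsilon$ inverse-polynomially small in $\bar Nm$. We obtain, eventually,

$$|z_i-\zeta|\le\eta,\qquad |S_i-S(\zeta)|\le\eta .$$

We may also require $17m\nu T_2\le\eta$ and $2\nu^2+4\pi\nu\le\eta$. Since $S$ is $17m$-Lipschitz, $S_i\ge S^*-2\eta$ for a time $T_2$ after each passage through a maximizer.

Above $S^*+\eta$, the state $M_i$ decays exponentially, so eventually $M_i\le S^*+\eta$. Each passage raises $M_i$ to at least $S^*-3\eta-2\nu^2$, and it loses at most $4\pi\nu$ before the next passage is complete. Hence eventually

$$S^*-4\eta\le M_i\le S^*+\eta .$$

The coefficient of $z_i-c_i$ in $\dot c_i$ therefore vanishes when $\zeta\notin\Sigma$, and is at least $\Delta/4$ for a time $T_2$ after each passage. Thus $c_i$ converges to the closed $\eta$-neighborhood of the interval $\Sigma$. This neighborhood lies inside $((b^*-1)/m,\,b^*/m)$, so eventually $\lceil mc_i\rceil=b^*$. ∎
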